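# Two Finite Difference Schemes for the Harmonic Map Flow Can Have Different Limits after Blow-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The harmonic map heat flow from the plane into the sphere can blow up, and it can then be continued in many ways. The usual convergence theorems for numerical schemes do not say which continuation is computed. We identify it for a family of schemes on Cartesian grids that contains the five-point scheme and the $p=2$ scheme of Goldfarb, Wen, and Yin. The data are corotational, are close in the energy norm to one bubble, and overshoot the pole on a single annulus. The overshoot is assumed to outlast the blow-up. The steps are $O(h^2)$ and satisfy the Armijo condition, and the computational squares exhaust the plane. Under these assumptions the five-point scheme converges for all time to Struwe's solution. The Goldfarb–Wen–Yin scheme also converges, but it stores the bubble and releases it if and when the overshoot disappears. The energy of its limit then jumps up by at least $8\pi$, although no iteration increases the discrete energy. We give smooth data for which this happens.

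**Key words.** harmonic map heat flow, finite difference, curvilinear search, blow-up, reverse bubbling, nonuniqueness

**AMS subject classifications.** 58E20, 35K55, 35B44, 65M06, 65M12

## 1. Introduction.

We study what a descent method for the energy $E(u)=\int_{\mathbb R^2}|\nabla u|^2dx$ of maps $u:\mathbb R^2\to S^2$ computes after the gradient flow

$$u_t=\Delta u+|\nabla u|^2u,\qquad u(0)=u_0, \tag{1.1}$$

has become singular. A *weak solution* is an $S^2$-valued distributional solution with $\nabla u\in L^\infty_tL^2_x$ and $u_t\in L^2_tL^2_x$.

Smooth solutions of (1.1) can concentrate a harmonic sphere, or bubble, in finite time [9]. Struwe [21] continues the flow by discarding the bubble. On compact surfaces his solution is the only one with nonincreasing energy [12], or with sufficiently small upward jumps of the energy [18]. Bertsch, Dal Passo, and van der Hout [6] and Topping [22] found other weak solutions, in which a bubble grows out of a point; see also [11]. This is called reverse bubbling.

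Three lines of work bear on which solution is computed. The first proves that a subsequence of the numerical solutions converges to some weak solution [2, 3, 5], or proves error estimates while the solution is smooth [4]. The second, in physics, studies a bubble on a lattice. The lattice correction to its energy makes it collapse in the Heisenberg model [7], and a modified interaction can prevent this [25]. The third concerns higher dimensions, where Germain, Ghoul, and Miura [14] study the equivariant solution selected by Ginzburg–Landau penalization. We know of no published result that identifies the limit of a two-dimensional scheme after blow-up.

Our starting point is the method of Goldfarb, Wen, and Yin [15], which develops an idea of Vese and Osher [24]. To obtain a gradient in cross-product form, they discretize the energy of $U/|U|$ using means of neighboring values. For $p=2$, two neighbors at angle $\theta$ then cost $4\tan^2(\theta/2)$, whereas the five-point scheme charges $4\sin^2(\theta/2)$. On smooth maps the two energies differ by $O(h^2)$.

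We prove that this difference can change the limit of the flow. For the class of corotational data in Theorem 2.6, and with Armijo steps of size $O(h^2)$, the five-point scheme converges to Struwe's solution. The scheme of [15] converges to a solution that bubbles in reverse at a time determined by the data, provided that this time is finite. In both cases the whole family converges, and the algorithm is not modified at the singularity. Thus consistency, energy decrease, and exact preservation of the constraint do not determine the computed flow.

The main tool is a balance law for a concentrated bubble. Testing the equation with the generator of dilations is a familiar way to measure how a bubble interacts with its surroundings [17, 23]. We do this on the grid, with errors that are integrable in time, and obtain a sign condition on the limit at the blow-up point.

Section 2 describes the continuous and discrete flows and states the theorem. Section 3 proves the estimates for a bubble on the grid, and section 4 passes to the limit. Section 5 gives an example. Two longer proofs are placed in the appendices.

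## 2. Continuous and discrete flows.

### 2.1. Struwe's solution.

We write $\|\cdot\|_S$ for the norm of $L^2(S)$, omit $S$ when it is the plane, and let $B_r=\{|x|\le r\}$. Put $r=|x|$ and $\hat x=(x/r,0)$. A map is *corotational* if $u=\sin\phi(r)\,\hat x+\cos\phi(r)\,e_3$. We call $\phi$ its *angle*; all our angles satisfy $\phi(\infty)=0$. For such maps (1.1) reads

$$\phi_t=\mathcal T(\phi):=\phi_{rr}+\frac{\phi_r}r-\frac{\sin2\phi}{2r^2}, \tag{2.1}$$

and

$$\int_{r_1<|x|<r_2}|\nabla u|^2\ge4\pi\int_{r_1}^{r_2}|\partial_r\cos\phi|\,dr. \tag{2.2}$$

The bubble $Q_\lambda$, $\lambda>0$, is the harmonic map with angle $q_\lambda=2\arctan(\lambda/r)$. Its energy is $8\pi$, the least possible for a nonconstant harmonic map. We set $Q_0\equiv e_3$, $Q=Q_1$, and

$$Z=\partial_\lambda Q_\lambda|_{\lambda=1}=(e_3\times Q)\times Q .$$

A weak solution is *regular* on a time interval $J$ if $\nabla u\in L^4(\mathbb R^2\times J)$. We use three known facts.

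**(F1)** [19, 21] If $E(u)<\infty$ and $\Delta u+|\nabla u|^2u=G\in L^2$, then $u\in H^2_{\rm loc}$. There is an $E_*>0$ such that
$$\|\nabla^2u\|_{B}\le C(r^{-1}\|\nabla u\|_{2B}+\|G\|_{2B})$$
for every disc $B$ of radius $r$ whose double $2B$ carries energy at most $E_*$.

**(F2)** [21]; see [16] for the plane. A weak solution that is regular on $[t_0,t_1]$ is smooth on $(t_0,t_1]$ and is determined by $u(t_0)$. Struwe's solution has nonincreasing energy and loses at least $8\pi$ at each singular time. It is regular on $[t_0,t_1]$ exactly when $(t_0,t_1]$ contains no singular time.

**(F3)** [20, 11] The form $\int|\nabla\xi|^2-|\nabla Q|^2|\xi|^2$ is nonnegative on fields with $\xi\cdot Q=0$ for which both terms are finite. Its null space consists of the infinitesimal Möbius variations of $Q$. These are also the only bounded tangent solutions of

$$\Delta\xi+|\nabla Q|^2\xi+2(\nabla Q\cdot\nabla\xi)Q=0. \tag{2.3}$$

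The next two lemmas are standard. The barrier in Lemma 2.2(b) is that of [8].

**Lemma 2.1.** *A weak solution is regular on a bounded interval $J$ if its energy on all discs of some fixed radius is at most $E_*$ during $J$, or if $\sup_JE(u(t))<8\pi$.*

*Proof.* Let $s(t)\le\infty$ be the largest radius for which all discs carry energy at most $E_*$. Summing (F1) over a cover gives $\|\nabla^2u\|\le C(1/s+\|u_t\|)$ for a.e. $t$. In the first case $1/s$ is bounded. In the second case $1/s\le C\|u_t\|$. Otherwise, rescaling by $s$ about nearly extremal discs and using (F1) would give a nonconstant harmonic map of energy less than $8\pi$. Now use $\|\nabla u\|_{L^4}^4\le C\|\nabla u\|^2\|\nabla^2u\|^2$. ∎

**Lemma 2.2.** *Let $\Sigma=(0,R]\times[t_0,t_1]$, or $\Sigma=(0,\infty)\times[t_0,t_1]$ if $R=\infty$.*

(a) *Let $\phi$ and $\tilde\phi$ be a bounded continuous subsolution and supersolution of (2.1) on $\Sigma$. Let $\mathcal O$ be a component of $\{\phi>\tilde\phi\}$. Suppose that at all points of $\mathcal O$ with sufficiently small $r$, both functions are within $\pi/4$ of the same multiple of $\pi$. Then $\mathcal O$ meets $\{t=t_0\}$ or $\{r=R\}$.*

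(b) *Let $R<\infty$ and let $\phi$ be a bounded continuous solution on $\Sigma$. Suppose that for $t_0\le t<t_1$ it is the angle of a smooth solution of (1.1) with $\phi(0,t)=\pi$. If $\phi>0$ on $\{t=t_0\}\cup\{r=R\}$, then $\phi\ge q_\mu$ on $\Sigma$ for some $\mu>0$.*

*Proof.* 1. In $\mathcal O$ the difference $y=\phi-\tilde\phi$ satisfies $y_t\le y_{rr}+y_r/r+Cy$. If $\mathcal O$ meets neither set, the maximum principle gives $e^{-Ct}y\le\sigma(1+r^2+4t-\log r)$ in $\mathcal O$ for all $\sigma>0$. This is impossible.

2. Since $\phi(r,t_0)\ge\pi-Cr$, we have $q_\mu\le\phi$ on both sets when $\mu$ is small. Apply (a) on $[t_0,t']$ and let $t'\uparrow t_1$. ∎

Below, "by comparison" refers to part (a).

**Assumption 2.3.** The map $u_0$ is smooth and corotational. For some $\ell>0$, the difference $u_0-Q_\ell$ has compact support and $\|\nabla(u_0-Q_\ell)\|\le\eta$. The set of $r$ where the angle of $u_0$ is negative is an interval.

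Let $v$ be Struwe's solution with these data and let $\psi$ be its angle. Let $T_1$ be its first singular time, and let

$$T_2=\inf\{t\ge0:\ \psi(\cdot,t)\ge0\}\in[0,\infty]$$

be the time at which the overshoot disappears. We always take $\eta$ small. Then $E(v(t))\le C\eta$ for $t\ge T_1$, so there is no second singularity. By (2.2), $-\frac1{10}\le\psi\le\pi+\frac1{10}$ at all times and $|\psi|\le\frac1{10}$ for $t\ge T_1$. The following lemma is proved in Appendix A.

**Lemma 2.4.** *Suppose that Assumption 2.3 holds and $T_1<T_2$.*

(a) *For each $t\in[T_1,T_2)$ there is an $r_0$ with $\psi(r_0,t)<0$ and $\psi(\cdot,t)\le0$ on $(0,r_0]$. Moreover, $\psi_r(0,t)<0$ for $T_1<t<T_2$.*

(b) *If $T_2<\infty$, then $\psi>0$ and $\psi_r(0,t)>0$ for $t>T_2$, and $\psi_{rt}(0,T_2)>0$.*

### 2.2. A family of finite difference schemes.

Functions on $h\mathbb Z^2$ are extended as constants on the cells centered at the grid points, so that $\langle U,W\rangle=h^2\sum U\cdot W$. Smooth functions in discrete expressions are sampled on the grid. Let $D_j$ be the forward difference quotients, $D_j^*$ their adjoints, and $\Delta_h=-\sum D_j^*D_j$. For $0\le\kappa\le\frac14$, define

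$$E_h(U)=\sum_{x}\sum_{j=1}^2f\big(|U(x+he_j)-U(x)|^2\big),\qquad f(s)=\frac s{1-\kappa s}. \tag{2.4}$$

The case $\kappa=0$ is the five-point energy. The case $\kappa=\frac14$ is $h^2$ times the energy (2.16) of [15] for $p=2$. Indeed, the mean of two unit vectors at squared distance $s$ is orthogonal to their difference and has squared length $1-s/4$.

With $c_j=f'(h^2|D_jU|^2)$, put

$$\mathcal LU=-\sum_jD_j^*(c_jD_jU),\qquad V(U)=\mathcal LU-(U\cdot\mathcal LU)U .$$

Then $-2V(U)$ is the gradient of $E_h$ on the product of spheres. The unknowns are the values on $\Omega_h=h\mathbb Z^2\cap(-L_h,L_h)^2$, where $L_h\to\infty$ at any rate as $h\to0$. All other values are held at $u_0$.

Starting from $U^0=u_0$, and with $V^n=1_{\Omega_h}V(U^n)$, the update of [15] is

$$U^{n+1}=U^n-\tau_n\frac{U^{n+1}+U^n}2\times(U^n\times V^n). \tag{2.5}$$

It preserves $|U^n|=1$ [15, Theorem 2.1]. It follows that, pointwise,

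$$|U^{n+1}-U^n|\le\tau_n|V^n|,\qquad|U^{n+1}-U^n-\tau_nV^n|\le\tau_n^2|V^n|^2. \tag{2.6}$$

Fix $\gamma,\Gamma>0$. The steps are *admissible* if

$$0<\tau_n\le\Gamma h^2,\qquad\sum_n\tau_n=\infty,\qquad E_h(U^{n+1})\le E_h(U^n)-\gamma\tau_n\|V^n\|^2. \tag{2.7}$$

The last inequality is the Armijo condition. Set $t_n=\sum_{k<n}\tau_k$, and let $U_h(t)=U^n$ and $V_h(t)=V^n$ on $[t_n,t_{n+1})$.

*Remark 2.5.* A bound on $E_h$ keeps every edge away from the pole of $f$. Hence $|\mathcal LU^n|\le Ch^{-2}$. If $\tau_n/h^2$ is small, Taylor's formula and (2.6) give
$$E_h(U^{n+1})-E_h(U^n)\le-(2-C\tau_nh^{-2})\tau_n\|V^n\|^2.$$
So a constant step equal to a small multiple of $h^2$ is admissible with $\gamma=1$.

### 2.3. The selection theorem.

Convergence of $U_h$ will always mean convergence in $L^2_{\rm loc}(\mathbb R^2)$, uniformly on bounded time intervals.

**Theorem 2.6.** *Let $\kappa\in[0,\frac14]$, $\kappa\ne\frac18$. There is an $\eta=\eta(\kappa,\gamma,\Gamma)>0$ with the following property. Suppose that $u_0$ satisfies Assumption 2.3, that $T_1<T_2\le\infty$, and that the steps are admissible.*

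(i) *If $\kappa<\frac18$, then $U_h\to v$ as $h\to0$.*

(ii) *If $\kappa>\frac18$, then $U_h$ converges to a corotational weak solution $u^*$ that depends only on $u_0$. It equals $v$ for $t\le T_2$. If $T_2<\infty$, then for all $t>T_2$ it is smooth with angle $\pi$ at the origin, and*
$$\liminf_{t\downarrow T_2}E(u^*(t))\ge E(u^*(T_2))+8\pi .$$
*In particular, $E(u^*(t))\ge8\pi>E(v(t))$ for all $t>T_2$.*

(iii) *If $\kappa>\frac18$, then $U_h(t)$ stays close to a bubble of some scale $\lambda_h(t)$, in the sense of Lemma 4.1. For every compact interval $I\subset(T_1,T_2)$,*
$$\lim_{h\to0}\int_I\frac{h^2}{\lambda_h^3}\,dt=\frac6{8\kappa-1}\int_I|\psi_r(0,t)|\,dt>0 .$$

Part (iii) says that, in a time-averaged sense, the bubble is stored at the scale $h^{2/3}$. Section 5 shows that data with $T_1<T_2<\infty$ exist for every $\eta$.

## 3. A bubble on the grid.

From now on $\kappa\neq\frac18$ is fixed, and

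$$b=\frac{4\pi}3(8\kappa-1).$$

Call $U$ *symmetric* if $U(Sx)=\mathrm{diag}(S,1)U(x)$ for the eight symmetries $S$ of the square. The iteration preserves this property. Since $V(0)=0$ for a symmetric map, it also preserves the value $U(0)=-e_3$. The first two components of a symmetric field are odd. The only symmetric Möbius variations in (F3) are the multiples of $Z$.

Fix a smooth radial cutoff $0\le\chi\le1$, equal to $1$ on $B_1$ and supported in $B_2$, and let $\chi_R=\chi(\cdot/R)$. A symmetric map $U:h\mathbb Z^2\to S^2$ with $U(0)=-e_3$ is a *$\delta$-bubble of scale $\lambda$* if

$$\varepsilon:=h/\lambda\le\delta\quad\text{and}\quad\|Dw\|\le\delta,\qquad\text{where }w=U-Q_\lambda .$$

It is *normalized* if $\langle w\cdot e_3,\chi_\lambda\rangle=0$. Put $\rho=\lambda+|x|$, and for $r\ge\lambda$ define

$$\mathcal A_r=\{r/2\le\rho\le2r\},\qquad A(r)=r^{-1}\|w\|_{\mathcal A_r}+\|Dw\|_{\mathcal A_r}.$$

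All statements in this section are scale invariant, and we prove them for $\lambda=1$. Then $\varepsilon=h$ and $|\nabla^kQ|\le C\rho^{-k-1}$ for $k\ge1$. We use the discrete Poincaré, Sobolev, and Rellich theorems freely. The small constant $\delta_0>0$ will be decreased finitely many times.

### 3.1. The energy near a bubble.

For $\kappa=0$, the first expansion below appears in [7].

**Lemma 3.1.** *As $h\to0$, $E_h(Q_\mu)=8\pi+bh^2/\mu^2+O(h^4)$ in $C^1$ with respect to $\mu\in[\frac12,2]$. Moreover,*
$$\mathcal LQ=-|\nabla Q|^2Q+O(h^2\rho^{-5}),\qquad\langle V(Q),Z\rangle=bh^2+O(h^4).$$

*Proof.* Expand about the midpoint of an edge. Its energy, divided by $h^2$, is
$$|\partial_jQ_\mu|^2+h^2\big(\tfrac1{12}\partial_jQ_\mu\cdot\partial_j^3Q_\mu+\kappa|\partial_jQ_\mu|^4\big)+O(h^4\rho^{-4}),$$
and the expansion may be differentiated in $\mu$. By Poisson summation, the lattice sums of the explicit terms agree with their integrals to all orders in $h$.

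The map $Q$ is conformal with factor $\nu=2/(1+r^2)$, and $\int\nu^4=16\pi/3$ and $\int|\nabla\nu|^2=8\pi/3$. Also $|\Delta Q|=2\nu^2$ and $|\partial_1\partial_2Q|=|\nabla\nu|$. Therefore
$$\sum_j\int|\partial_j^2Q|^2=\int|\Delta Q|^2-2\int|\partial_1\partial_2Q|^2=16\pi .$$
The coefficient of $h^2/\mu^2$ is thus $\frac{32\pi}3\kappa-\frac{16\pi}{12}=b$. The formula for $\mathcal LQ$ is Taylor's theorem. The last formula follows from $\partial_\mu E_h(Q_\mu)|_{\mu=1}=-2\langle V(Q),Z\rangle$. ∎

**Lemma 3.2.** *As $\delta\to0$, uniformly over $\delta$-bubbles, $\sup_{r\ge\lambda}A(r)\to0$. Moreover, $U$ is a normalized $o(1)$-bubble of some scale $(1+o(1))\lambda$.*

*Proof.* 1. Take $\delta_k$-bubbles with $\delta_k\to0$ and any radii $r_k\ge1$. A subsequence of $w_k(r_k\cdot)$ converges in $L^2_{\rm loc}$ to a constant, which is $ce_3$ by symmetry. Since $|Q+w_k|=1$, we get $c=0$ if $r_k$ is bounded, and $c\in\{0,-2\}$ if $r_k\to\infty$.

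So the mean of $|w_k|^2$ over $\mathcal A_r$ approaches the set $\{0,4\}$ uniformly in $r$, and it approaches $0$ at $r=1$. Being continuous in $r$, it tends to $0$ uniformly.

2. The continuous functions $\mu\mapsto\langle(U_k-Q_\mu)\cdot e_3,\chi_\mu\rangle$ converge uniformly on $[\frac12,2]$ to $\int(Q-Q_\mu)\cdot e_3\,\chi_\mu$. This has the sign of $\mu-1$, so they vanish at some $\mu_k\to1$. Finally, $\|D(Q-Q_\mu)\|\le C|\mu-1|$. ∎

**Lemma 3.3.** *Every normalized $\delta_0$-bubble satisfies*
$$E_h(U)\ge8\pi+b\varepsilon^2+c\|Dw\|^2-C\varepsilon^4 .$$

*Proof.* All three components of $w$ are orthogonal to $\chi$. Poincaré's inequality on dyadic discs gives $\|w\|_{B_r}\le Cr\log(2r)\|Dw\|$ for $r\ge1$. Hence $\|\rho^{-3/2}w\|\le C\|Dw\|$.

The function $p\mapsto f(|p|^2)-|p|^2$ is convex, and $2w\cdot Q=-|w|^2$. With Lemma 3.1, this gives
$$E_h(U)-E_h(Q)\ge\|Dw\|^2-2\langle\mathcal LQ,w\rangle\ge\|Dw\|^2-\langle|\nabla Q|^2,|w|^2\rangle-Ch^2\|Dw\| .$$
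It remains to bound the first two terms on the right from below by $c\|Dw\|^2$.

If this fails for all $c$ and $\delta_0$, there is a sequence with $\delta_k\to0$ for which $w_k/\|Dw_k\|$ converges in $L^2(\rho^{-4}dx)$ to a field $\xi$ satisfying
$$\int|\nabla\xi|^2\le1\le\int|\nabla Q|^2|\xi|^2 .$$
This field is symmetric, and $\xi\cdot Q=0$ because $2w_k\cdot Q=-|w_k|^2$. By (F3) it is a nonzero multiple of $Z$. Since $\int\chi\,Z\cdot e_3<0$, this contradicts the normalization. ∎

### 3.2. A balance law.

We first bound $w$ on all scales between that of the bubble and an outer radius $R$. Write $V=V(U)$ and
$$[w]_r=\sup\{|w(x)|/\min(1,|x|/\lambda)^{1/2}:\ x\in\mathcal A_r\cap h\mathbb Z^2,\ x\ne0\}.$$
The following interior estimate is proved in Appendix B.

**Lemma 3.4.** *For every $\delta_0$-bubble and every $r\ge\lambda$,*
$$r\|D^2w\|_{\mathcal A_r}+[w]_r\le C\Big(\sup_{\max(\lambda,r/2)\le s\le2r}A(s)+r\|V\|_{B_{4r}}+\varepsilon^2\Big).$$

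For $R\ge\lambda$, set
$$K=\frac\lambda R+R\|V\|_{B_{8R}}+\sup_{R\le r\le4R}A(r),\qquad m(r)=\varepsilon^2+K\Big(\frac rR\Big)^{3/4}.$$
We do not assume that $K$ is small.

**Lemma 3.5.** *Every normalized $\delta_0$-bubble satisfies $A(r)+[w]_r\le Cm(r)$ for $\lambda\le r\le2R$.*

*Proof.* 1. By Lemma 3.4 it suffices to bound $N=\max_{1\le r\le4R}A(r)/m(r)$. Suppose that $N_k\to\infty$ along a sequence with $\delta_k\to0$. The maximum is attained at some $r_k<R_k$, and $A_k:=A(r_k)\to0$ by Lemma 3.2. For $1\le r\le2R_k$ we have
$$r\|V\|_{B_{4r}}+h^2\le Cm(r)\le CN_k^{-1}A_k\max(1,r/r_k)^{3/4}.$$
Lemma 3.4 then gives
$$A(r)+r\|D^2w_k\|_{\mathcal A_r}+[w_k]_r\le CA_k\max(1,r/r_k)^{3/4}. \tag{3.1}$$

2. Suppose that $r_k\to\infty$ and $R_k/r_k\to R_*\in[1,\infty]$. By (3.1), a subsequence of $w_k(r_k\cdot)/A_k$ converges on $\{0<|y|<4R_*\}$, locally in $L^2$ together with its first differences. The limit $\xi$ is nonzero, because $A(r_k)=A_k$, and $|\xi|\le C(1+|y|)^{3/4}$.

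By (B.2) and step 1, $\|\Delta_hw_k\|_{L^1(\mathcal A_r)}=o(A_k)$ when $r$ is comparable to $r_k$. So $\xi$ is harmonic.

If $R_*<\infty$, then $K/A_k\to0$. Hence $\xi$ vanishes on an annulus, and so everywhere. If $R_*=\infty$, the singularity at $0$ is removable and $\xi$ is constant. Its first two components vanish by symmetry. The third vanishes because $2w_k\cdot Q=-|w_k|^2$ and $Q(r_k\cdot)\to e_3$. Both cases contradict $\xi\ne0$.

3. Suppose that $r_k$ is bounded and $R_k\to R_*\in[1,\infty]$. In the same way, $w_k/A_k$ converges on $\{\rho<4R_*\}$ to a nonzero symmetric tangent field $\xi$. By (B.1) it solves (2.3).

If $R_*<\infty$, then $\xi$ vanishes on an open set, and so everywhere by analyticity. If $R_*=\infty$, then $|\xi|\le C\rho^{3/4}$, and elliptic estimates give $|\nabla\xi|\le C\rho^{-1/4}$. The first two components of $\Delta\xi$ are therefore odd and $O(\rho^{-9/4})$, so their Newtonian potentials are bounded. By Liouville's theorem the first two components of $\xi$ are bounded. The third is bounded because $\xi\cdot Q=0$. Now (F3) and the normalization give $\xi=0$, again a contradiction. ∎

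We next construct a test field that equals $\partial_\lambda Q_\lambda$ on every bubble and is the gradient of a functional independent of $\lambda$. Choose $g\in C^\infty(\mathbb R^2)$ with $g(\sin\phi,\cos\phi)=\phi+\sin\phi$ for $0\le\phi\le\pi$. Define

$$\mathcal M_R(U)=h^2\sum_{x\ne0}\frac{\chi_R(x)}{|x|}\,g(U\cdot\hat x,U\cdot e_3). \tag{3.2}$$

Let $Y(x,u)$ be the gradient on $S^2$ of $u\mapsto|x|^{-1}g(u\cdot\hat x,u\cdot e_3)$, and let $Y(0,u)=0$. Since $\partial_\lambda q_\lambda=(1+\cos q_\lambda)/r$, we have $Y(x,Q_\lambda(x))=\partial_\lambda Q_\lambda(x)$.

Let $\Psi_R=\Delta(2\chi_R\,\hat x/r)$ on $R\le|x|\le2R$, and let $\Psi_R=0$ elsewhere. Green's formula gives

$$\int(x,0)\cdot\Psi_R\,dx=8\pi. \tag{3.3}$$

**Proposition 3.6.** *For every normalized $\delta_0$-bubble and every $R\ge\lambda$,*
$$\Big|\langle V,\chi_RY(\cdot,U)\rangle-\frac{bh^2}{\lambda^3}-\langle w,\Psi_R\rangle\Big|\le C\Big(\frac{h^4}{\lambda^5}+\frac{K^2}R\Big).$$

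*Proof.* Cover $\{\rho\le4R\}$ by the sets $\mathcal A_r$, where $r$ runs over $2R$ and the powers of two in $[1,2R]$. Then $\sum_rm(r)^2/r\le C(h^4+K^2/R)$. Call a term *negligible* if its contribution from each $\mathcal A_r$ is $O(m(r)^2/r)$. Note that $h^2\le m(r)$ and $1/R\le m(R)$.

1. Let $\omega=\chi_R\,e_3\times Q$, so that $|\nabla^k\omega|\le C\rho^{-k-1}$. The fields $\chi_RY(x,u)$ and $\omega\times u$ agree at $u=Q(x)$. Both are Lipschitz in $u$ with constant $C/|x|$. By Lemma 3.5, replacing the first by the second costs at most
$$C\frac KR\Big(\sum_rm(r)^2\Big)^{1/2}\le C\frac KR\big(h^2\sqrt R+K\big)\le C\Big(h^4+\frac{K^2}R\Big).$$

2. Summation by parts gives
$$P(U):=\langle V(U),\omega\times U\rangle=-\sum_j\langle U\times c_jD_jU,D_j\omega\rangle .$$
By Lemma 3.1, $P(Q)=bh^2+O(h^4+h^2R^{-4})$.

Write $c_jD_jU=D_jU+F(D_jU)$, where $F(p)=(f'(h^2|p|^2)-1)p$. Since $h|Dw|\le\|Dw\|\le\delta_0$,
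$$|U\times F(D_jU)-Q\times F(D_jQ)|\le C\big(h^2\rho^{-6}|w|+h^2\rho^{-4}|Dw|+|Dw|^2\big).$$
By Lemma 3.5, this term and $w\times D_jw$ contribute negligibly to $P(U)-P(Q)$. What remains is
$$-\sum_j\langle Q\times D_jw+w\times D_jQ,D_j\omega\rangle=-\langle w,J_h\rangle,$$
where
$$J_h(x)=(Q\times\Delta_h\omega)(x)+\sum_j\big[(D_jQ\times D_j\omega)(x)+(D_jQ\times D_j\omega)(x-he_j)\big].$$

3. This expression is centered, so $J_h=J+O(h^2\rho^{-5})$ with
$$J=Q\times\Delta\omega+2\sum_j\partial_jQ\times\partial_j\omega .$$
The error is negligible.

Let $e^\top=e_3-(Q\cdot e_3)Q$. Conformality gives $\sum_j(\partial_jQ\cdot e_3)\partial_jQ=\frac12|\nabla Q|^2e^\top$. Hence, in $B_R$,
$$J=-|\nabla Q|^2e^\top+2|\nabla Q|^2e_3-|\nabla Q|^2e^\top=2|\nabla Q|^2(Q\cdot e_3)Q .$$
Since $2w\cdot Q=-|w|^2$, the contribution of $B_R$ is negligible. On $R\le|x|\le2R$ we have $J=-\Psi_R+O(R^{-4})$. The error there contributes $O(m(R)R^{-2})=O(m(R)^2/R)$. ∎

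**Corollary 3.7.** *For each $\varepsilon_1>0$ there are $c_1,R_1>0$ such that every normalized $\delta_0$-bubble with $\varepsilon\ge\varepsilon_1$ satisfies $h\|V\|_{B_{R_1h}}\ge c_1$.*

*Proof.* Take $\delta_0$ so small that the term $Ch^4$ in Proposition 3.6 is at most $|b|h^2/2$. We have $|\langle w,\Psi_R\rangle|\le C/R$ and $K\le C+R\|V\|_{B_{8R}}$. Thus
$$\tfrac12|b|\varepsilon_1^2\le C/R+C(R,\varepsilon_1)\big(\|V\|_{B_{8R}}+\|V\|_{B_{8R}}^2\big).$$
Choose $R$ large in terms of $\varepsilon_1$. ∎

## 4. Convergence past the singularity.

In this section the hypotheses of Theorem 2.6 hold, $\eta$ is small, and $h$ is small depending on $u_0$. In particular, $U^0$ is a $2\eta$-bubble and $E_h(U^0)\le8\pi+C\eta$.

### 4.1. Limits of the iterates.

**Lemma 4.1.** *There is an $n_*\le\infty$ such that $U^n$ is a normalized $\delta_0$-bubble, of some scale $\lambda_n$, for every finite $n\le n_*$. If $b>0$, then $n_*=\infty$. If $n_*<\infty$, then $\lambda_{n_*}\le Ch$ and $E_h(U^{n_*})\le8\pi-c$, where $C,c>0$ do not depend on $h$.*

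*Proof.* 1. By Lemma 3.2 the first assertion holds for $n=0$. Suppose that it holds for $n$. Let $\varepsilon_n=h/\lambda_n$, $w^n=U^n-Q_{\lambda_n}$, and $d_n=\|Dw^n\|+\varepsilon_n$. By (2.6) and (2.7),
$$\|D(U^{n+1}-U^n)\|\le C\Gamma h\|\mathcal LU^n\|\le C\Gamma d_n .$$
By Lemma 3.2 there is a $d>0$ such that $d_n\le d$ implies the assertion for $n+1$, with $\frac12\le\lambda_{n+1}/\lambda_n\le2$. Lemma 3.3 gives
$$c\|Dw^n\|^2+b\varepsilon_n^2\le C\eta+C\varepsilon_n^4 .$$
If $b>0$, then $d_n\le C\sqrt\eta\le d$, and the induction continues forever.

2. If $b<0$, then $d_n\le C(\sqrt\eta+\varepsilon_n)$. Fix $\bar\varepsilon$ so that $d_n\le d$ whenever $\varepsilon_n,\sqrt\eta\le\bar\varepsilon$. Let $n_*$ be the first index with $\varepsilon_n>\bar\varepsilon$.

Suppose that $n_*$ is finite, and let $k$ be the last earlier index with $\varepsilon_k\le\bar\varepsilon/4$. For $k\le n\le n_*$ we have $\bar\varepsilon/8\le\varepsilon_n\le2\bar\varepsilon$, so $\|V^n\|\ge c_1/h$ by Corollary 3.7. Since $4\le\lambda_k/\lambda_{n_*}\le16$, Lemma 3.2 gives $\|U^{n_*}-U^k\|\ge c\lambda_k\ge ch$. Hence
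$$E_h(U^k)-E_h(U^{n_*})\ge\frac{\gamma c_1}h\sum_{n=k}^{n_*-1}\tau_n\|V^n\|\ge\gamma c_1c .$$
The right side does not depend on $\eta$, so the claim follows for small $\eta$. ∎

We write $\lambda_h(t)=\lambda_n$ on $[t_n,t_{n+1})$.

**Lemma 4.2.** *Every sequence $h\to0$ has a subsequence along which $U_h$ converges to a weak solution $u$ of (1.1) and $t_{n_*}\to t_*\in[0,\infty]$. For each finite $t\le t_*$ the map $u(t)$ is corotational, with an angle $\phi$, and there is a $\lambda(t)\in[0,\infty)$ with*
$$\|\nabla(u(t)-Q_{\lambda(t)})\|\le\delta_0,\qquad|\phi(\cdot,t)-q_{\lambda(t)}|\le\tfrac1{10}. \tag{4.1}$$
*If $t_*<\infty$, then $\lambda(t_*)=0$ and $E(u(t))\le8\pi-c$ for $t\ge t_*$.*

*Proof.* 1. By (2.6) and (2.7), $\|DU_h\|$ and $\int_0^\infty\|V_h\|^2dt$ are bounded, and
$$\|U_h(t)-U_h(s)\|\le C(|t-s|+h^2)^{1/2}.$$
So a subsequence converges to some $u$, with $DU_h\rightharpoonup\nabla u$. By (2.6), also $V_h\rightharpoonup u_t$.

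For a test field $\omega$ we have
$$\langle U_h\times V_h,\omega\rangle=-\sum_j\langle U_h\times c_jD_jU_h,D_j\omega\rangle .$$
Moreover, $|c_j-1||D_jU_h|\le Ch|DU_h|^2$, which tends to zero in $L^1$. In the limit, $u\times u_t=\operatorname{div}(u\times\nabla u)$. This is equivalent to (1.1) [10].

The scales $\lambda_h(t)$ are bounded on bounded time intervals. Otherwise the mean of $|U_h-e_3|^2$ over $B_{\lambda_h}$ would tend to zero, contrary to Lemma 3.2. Lower semicontinuity now gives the first bound in (4.1). Applied to $U^{n_*}$ and the later iterates, it also gives the assertions about $t_*$.

2. For a rotation $S$ of the plane, let $\tilde u(x)=\mathrm{diag}(S,1)^{-1}u(Sx)$ and $W=u-\tilde u$. Then $W=0$ at $t=0$. Testing the two equations with $W$ gives
$$\frac12\frac d{dt}\|W\|^2+\|\nabla W\|^2=\frac12\int(|\nabla u|^2+|\nabla\tilde u|^2)|W|^2. \tag{4.2}$$

Since $u$ is symmetric, the angular Fourier modes of $u_1+iu_2$ are congruent to $1$ modulo $4$, and those of $u_3$ are congruent to $0$. The modes $1$ and $0$, respectively, cancel in $W$. Hence $9\int|W|^2/r^2\le\int|\nabla W|^2$ on every annulus about the origin.

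Put $w=u-Q_{\lambda(t)}$. Since $r^2|\nabla Q_\lambda|^2\le2$, (F1) applies to discs with center $x$ and radius $c|x|$. On each annulus $\{s\le|x|\le2s\}$, with norms of $w$ and $W$ taken there, Ladyzhenskaya's inequality therefore gives
$$\|\nabla w\|_{L^4}^2\le C\delta_0(s^{-1}+\|u_t\|),\qquad\|W\|_{L^4}^2\le C\|W\|_{L^2}\|\nabla W\|_{L^2}\le Cs\|\nabla W\|_{L^2}^2 .$$
Use $|\nabla u|^2\le2|\nabla Q_\lambda|^2+2|\nabla w|^2$ and sum over dyadic $s$. This yields
$$\int|\nabla u|^2|W|^2\le(\tfrac49+C\delta_0)\|\nabla W\|^2+C\|u_t\|\,\|W\|\,\|\nabla W\| .$$
The same bound holds for $\tilde u$. By (4.2) and Gronwall's inequality, $W=0$ up to time $t_*$. Together with the reflection symmetry, this makes $u$ corotational.

3. Let $y=\sin\phi-\sin q_\lambda$. Then $\sup y^2\le\int(y_r^2+y^2/r^2)\,r\,dr\le\delta_0^2$. Outside $[\lambda/2,2\lambda]$ we have $|\cos q_\lambda|\ge\frac35$, so $|\cos\phi|$ is within $C\delta_0$ of $|\cos q_\lambda|$. On $[\lambda/2,2\lambda]$, the function $\cos\phi-\cos q_\lambda$ oscillates by at most $C\delta_0$. For large $r$ we have $\cos\phi>0$, because $u(t)-u_0\in L^2$. Continuing inward from infinity gives $|u-Q_\lambda|\le C\delta_0$ everywhere, which proves the second bound in (4.1). ∎

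The angle $\phi$ is a bounded solution of (2.1). It is therefore smooth for $r,t>0$ and continuous up to $t=0$.

Call a time $t\le t_*$ *visible* if $\lambda(t)>0$ and *hidden* if $\lambda(t)=0$. By (4.1), this does not depend on the choice of $\lambda(t)$. At a visible time, $\phi(r,t)>\pi/2$ for some $r$, and this inequality persists at nearby times. So the visible times form a relatively open set, on which $\lambda(t)$ is locally bounded below. By Lemma 2.1, $u$ is regular on every compact interval whose times are all visible or all hidden.

### 4.2. The condition imposed by a hidden bubble.

**Proposition 4.3.** *Let $I\subset(0,t_*)$ be a compact interval of hidden times on which $u$ is smooth. Then, along the subsequence,*
$$\lim_{h\to0}\ b\int_I\frac{h^2}{\lambda_h^3}\,dt=-8\pi\int_I\phi_r(0,t)\,dt .$$
*In particular, $b\int_I\phi_r(0,t)\,dt\le0$.*

*Proof.* 1. We have $\sup_I\lambda_h\to0$, since a positive limit of the scales would produce a visible time in $I$. Thus $w_h=U_h-Q_{\lambda_h}\to u-e_3$ in $L^2_{\rm loc}$, uniformly on $I$.

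By Lemma 3.4, $D^2w_h$ is bounded in $L^2(I;L^2_{\rm loc}(\mathbb R^2\setminus\{0\}))$. By interpolation, $Dw_h\to\nabla u$ strongly in that space.

Fix $R\le1$. Since $u-e_3=\phi_r(0,t)(x,0)+O(|x|^2)$, the definition of $K$ and (3.3) give
$$\limsup_{h\to0}\int_IK^2dt\le CR^2,\qquad\lim_{h\to0}\int_I\langle w_h,\Psi_R\rangle dt=8\pi\int_I\phi_r(0,t)\,dt+O(R).$$
The constants may depend on $u$ and $I$, but not on $R$.

2. By (2.6) and (3.2),
$$\mathcal M_R(U^{n+1})-\mathcal M_R(U^n)=\tau_n\langle V^n,\chi_RY(\cdot,U^n)\rangle+O(h^{-1}\tau_n^2\|V^n\|^2).$$
The errors sum to $O(h)$. Each incomplete step at an end of $I$ contributes $O(h|\log h|^{1/2})$ to the integral below. Since $|\mathcal M_R|\le CR$ for every map into $S^2$, summation gives
$$\Big|\int_I\langle V_h,\chi_RY(\cdot,U_h)\rangle dt\Big|\le CR+o(1).$$

3. Let $X_h=\int_Ih^2\lambda_h^{-3}dt$ and $\varepsilon_1>0$. At times when $h/\lambda_h\ge\varepsilon_1$, Corollary 3.7 gives $h^4\lambda_h^{-5}\le h^{-1}\le c_1^{-2}h\|V_h\|^2$. Hence $\int_Ih^4\lambda_h^{-5}dt\le\varepsilon_1^2X_h+o(1)$. Integrating Proposition 3.6 over $I$, we obtain
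$$\Big|bX_h+8\pi\int_I\phi_r(0,t)\,dt\Big|\le C\varepsilon_1^2X_h+CR+o(1).$$
For small $\varepsilon_1$ this bounds $X_h$. Let $h\to0$, and then let $\varepsilon_1,R\to0$. ∎

### 4.3. Proof of Theorem 2.6.

Let $u$ be any limit given by Lemma 4.2.

1\. *Up to the blow-up.* Let $T$ be the first hidden time, or $\infty$ if there is none. The solution $u$ is regular on compact subintervals of $[0,T)$. So $u=v$ there and $T\le T_1$. If $T<T_1$, then $E(u(T))=E(v(T))\ge8\pi$ by (2.2), which is impossible at a hidden time. Thus $T=T_1\le t_*$ and $u=v$ on $[0,T_1]$.

2\. *While the overshoot lasts.* Suppose that $T_1\le t_0<\min(T_2,t_*)$ and $u(t_0)=v(t_0)$. Take $r_0$ from Lemma 2.4(a), and take $t_1\in(t_0,\min(T_2,t_*))$ with $\phi(r_0,t)<0$ on $[t_0,t_1]$.

Since $\phi\le\pi+\frac1{10}$, comparison gives $\phi\le q_\mu$ on $(0,r_0]\times[t_0,t_1]$ for every $\mu>0$. So $\phi\le0$ there, and all times in $[t_0,t_1]$ are hidden. By (F2), $u=v$ on $[t_0,t_1]$.

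3\. *The case $b<0$.* Suppose that $t_*>T_1$. Step 2 and Lemma 2.4(a) give an interval of hidden times on which $u$ is smooth and $\phi_r(0,t)<0$. This contradicts Proposition 4.3. Hence $t_*=T_1$, and $E(u(t))\le8\pi-c$ for $t\ge T_1$. By Lemma 2.1 and (F2), $u=v$ for all time. Every subsequential limit is therefore $v$, which proves (i).

4\. *The case $b>0$.* Now $t_*=\infty$. By step 2 and continuity, $u=v$ up to time $T_2$. Assume that $T_2<\infty$. Since $\phi\ge-\frac1{10}$ and $\psi\le\frac1{10}$, comparison gives $\phi\ge\psi>0$ for $t>T_2$.

Suppose that some open subinterval of $(T_2,\infty)$ consists of hidden times. There $u$ is smooth and $\phi_r(0,t)\ge\psi_r(0,t)>0$, contrary to Proposition 4.3. So the visible times are dense in $(T_2,\infty)$.

Let $t_0>T_2$ be visible, and suppose that $t_1$ is the first later hidden time. Lemma 2.2(b) gives $\phi(\cdot,t_1)\ge q_\mu$ on $(0,1]$, which contradicts (4.1). Hence all $t>T_2$ are visible, and $u$ is smooth at those times with $\phi(0,t)=\pi$.

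By (2.2), the energy of $u(t)$ in $B_r$ is at least $4\pi(1+\cos\phi(r,t))$. Use lower semicontinuity outside $B_r$, let $t\downarrow T_2$, and then let $r\to0$. This proves the jump inequality.

5\. *Uniqueness of the limit after $T_2$.* We first show that the bubble grows monotonically. By Lemma 2.4(b), there are $r_0,s_0>0$ such that $\psi_t>0$ on $(0,2r_0]\times J$, where $J=[T_2,T_2+s_0]$. The function $\phi$ is smooth for $r>0$ and equals $\psi$ until $T_2$. After decreasing $s_0$, we therefore have $\phi_t\ge c>0$ on $[r_0,2r_0]\times J$.

For $0<\sigma<s_0$ and $r\le2r_0$,
$$\phi(r,T_2+\sigma)\ge\psi(r,T_2+\sigma)\ge\phi(r,T_2).$$
Comparison of $\phi(\cdot,t)$ with $\phi(\cdot,t+\sigma)$ is allowed, because the latter is uniformly close to $\pi$ for small $r$. It gives $\phi_t\ge0$ on $(0,2r_0]\times J$.

Choose a smooth $\zeta(r)\ge0$ with $\zeta=0$ on $(0,r_0]$ and $\zeta=1$ on $[2r_0,\infty)$. By interior estimates, $\phi_t$ is bounded on $[r_0,\infty)\times J$. So for large $M$, the function $\phi_t+M\zeta$ is nonnegative on $(0,\infty)\times J$ and is at least $c$ for $r\ge r_0$. Set
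$$\Phi(r,t)=\phi(r,t+\sigma(t))+M\sigma(t)\zeta(r),\qquad\sigma(t)=\sigma_0e^{k(t-T_2)},$$
for $T_2\le t\le T_2+s_0/2$ and small $\sigma_0>0$. Then
$$\Phi_t-\mathcal T(\Phi)\ge k\sigma(\phi_t+M\zeta)-C\sigma1_{\{r\ge r_0\}}\ge0$$
if $k$ is large, independently of $\sigma_0$. Also $\Phi(\cdot,T_2)\ge\phi(\cdot,T_2)$, and $\Phi$ is uniformly close to $\pi$ for small $r$.

Let $\tilde\phi$ be the angle of any other limit with $b>0$, possibly for other parameters. Comparison gives $\tilde\phi\le\Phi$. Letting $\sigma_0\to0$ gives $\tilde\phi\le\phi$ for a short time after $T_2$. Exchanging the two limits gives equality for a short time, and (F2) extends it to all later times. This proves (ii).

Part (iii) is Proposition 4.3, since $8\pi/b=6/(8\kappa-1)$. ∎

## 5. An example.

Let $\beta$ be a smooth function on $[0,\infty)$, supported in $[0,5]$, with
$$\beta=-r\ \text{ on }[0,1],\qquad\beta\le-\tfrac12\ \text{ on }[1,\tfrac32],\qquad\beta=r-2\ \text{ on }[\tfrac32,2].$$
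Having fixed $\beta$ on $[0,2]$, we require $\beta\ge0$ on $[2,\infty)$ and $\beta\ge M$ on $[3,4]$. Let $u_0$ have the angle $q_\ell+\alpha\beta$.

**Proposition 5.1.** *Let $\eta>0$. If $M$ is large, then $\alpha>0$ is small, and then $\ell>0$ is small, the map $u_0$ satisfies Assumption 2.3 and $T_1<T_2\le1$.*

*Proof.* 1. Since $|\beta|\le Cr$ and $|q_\ell'|\le1/r$, we have $\|\nabla(u_0-Q_\ell)\|\le C\alpha$, uniformly in $\ell$. For small $\ell$ the angle decreases on $(0,1]$, is negative on $[1,\frac32]$, increases on $[\frac32,2]$, and is positive afterwards. So Assumption 2.3 holds.

Parabolic estimates near $r=1$ give a $t_0>0$, independent of small $\ell$, such that $\psi(1,t)\le-\alpha/2$ on $[0,t_0]$. Thus $T_2\ge t_0$.

2. We use the barrier of Chang, Ding, and Ye [9]. Let
$$\bar\psi=q_{\mu(t)}-\theta,\qquad\theta=2\arctan(\alpha r^{3/2}/4),\qquad\sqrt{\mu(t)}=\sqrt\ell-\alpha t/16 .$$
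For $r\le1$ and small $\alpha$,
$$\mathcal T(\bar\psi)=\frac{\sin\theta}{r^2}\Big(\cos(2q_\mu-\theta)-\frac94\cos\theta\Big)\le-\frac\alpha{4\sqrt r}\le-\frac\alpha4\,\frac{r\sqrt\mu}{r^2+\mu^2}=\bar\psi_t .$$
Take $\ell$ so small that $\bar t=16\sqrt\ell/\alpha<t_0$. Since $\theta\le\alpha r/2$, we have $\psi\le\bar\psi$ at $t=0$ and at $r=1$. Comparison for $t<\bar t$ gives $\psi(\cdot,\bar t)\le0$ on $(0,1]$. Hence $T_1\le\bar t<T_2$.

3. Let $z$ solve (A.1) with initial value $\alpha z_0$, where $z_0=\beta/r$. For small $\alpha$ it exists on $[0,1]$, with $|z|\le C\alpha$ and $|rz|\le\frac1{10}$. By comparison, $\psi\ge rz$. The coefficient $\Theta$ in (A.1) lies in $[0,\log2]$, so
$$z(\cdot,1)\ge\alpha\big(e^{\Delta}z_0^+-2e^\Delta z_0^-\big)\quad\text{in }\mathbb R^4 .$$
The mean of $e^{-|x-y|^2/4}$ over $|y|=s$ is $e^{-(|x|^2+s^2)/4}$ times an increasing function of $s|x|$. Moreover, $z_0^-$ is supported in $\{r\le2\}$, and $z_0^+\ge M/4$ on $[3,4]$. So the right side is positive everywhere once $M$ is large. Hence $T_2\le1$. ∎

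For these data and small $\eta$, the five-point scheme and the scheme of [15] can be run on the same grids with the same constant step. Both converge, and their limits differ at every time $t>1$.

## 6. Conclusion.

For corotational data near one bubble whose overshoot outlasts the blow-up, we have identified the limit of the iteration (2.5) with admissible steps for all time. The limit is governed by the sign of the $O(h^2)$ correction to the energy of the bubble. A negative correction gives Struwe's solution. A positive one, as in the scheme of Goldfarb, Wen, and Yin, keeps the bubble and returns it if the overshoot disappears.

The proof uses exact square symmetry, a small excess of energy, and computational squares that exhaust the plane. It does not cover the large data of Example 4.1 in [15], uncapped Wolfe steps, Barzilai–Borwein steps, or the value $\kappa=\frac18$. These cases remain to be studied.

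## Appendix A. Proof of Lemma 2.4.

We follow the signs of $\psi$ by Sturm's method; see [1].

1\. By Lemma 2.2(a), every component of $\{\psi<0\}$ in $(0,\infty)\times[0,t]$ reaches time $0$. By Assumption 2.3 this set is therefore connected.

It follows that $\psi(\cdot,t)$ never has the signs $-,+,-$ at three increasing radii. Otherwise, a path in $\{\psi<0\}$ joining the two outer points would keep the positive component of the middle point away from $r=0$ and from time $0$. This contradicts Lemma 2.2(a).

2\. Suppose that $\psi(r_1,T_1)>0>\psi(r_2,T_1)$ with $r_1<r_2$. These signs persist shortly before $T_1$. By step 1 and the strong maximum principle, $\psi>0$ on $(0,r_1]$ at those times. Lemma 2.2(b) gives $\psi(\cdot,T_1)\ge q_\mu$ on $(0,r_1]$, contrary to $|\psi(\cdot,T_1)|\le\frac1{10}$. So the pattern $+,-$ does not occur at time $T_1$.

Nor does it occur at a later time $t$. By Lemma 2.2(a), the two points would be joined to time $T_1$ by disjoint paths in $(0,\infty)\times[T_1,t]$ along which $\psi$ keeps its sign. Such paths preserve the order of their endpoints. Since $\psi(\cdot,t)$ takes a negative value for $t<T_2$, the first claim of (a) follows.

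3\. For $t>T_1$, the function $z=\psi/r$ is a smooth radial solution in $\mathbb R^4$ of

$$z_t=\Delta z+\Theta z,\qquad\Theta=\frac{rz-\sin(rz)\cos(rz)}{r^3z}\in\big[0,\tfrac23z^2\big]. \tag{A.1}$$

If $T_1<t<T_2$, step 2 shows that $z\le0$ on $[0,r_0]$, with $z(r_0,\cdot)<0$, at all times near $t$. The strong maximum principle gives $z(0,t)<0$. This completes (a).

4\. Let $T_2<\infty$. Then $z(\cdot,T_2)\ge0$ and $z(0,T_2)=0$. Also $z(\cdot,T_2)\not\equiv0$, because $v(T_2)-u_0\in L^2$ while $e_3-u_0\notin L^2$. By comparison and the strong maximum principle, $z>0$ for $t>T_2$.

Smooth solutions of (1.1) are analytic in space [13]. Hence $z(r,T_2)=c_0r^{2k}+O(r^{2k+2})$ for some $c_0>0$ and $k\ge1$. Taylor's formula and (A.1) give, as $\sigma\to0$,
$$\sigma^{-2k}z(\sigma r,T_2-\sigma^2)\to c_0\sum_{j=0}^k\frac{(-\Delta)^jr^{2k}}{j!}=c_0(-4)^kk!\,L_k^{(1)}(r^2/4).$$
The Laguerre polynomial $L_k^{(1)}$ has $k$ simple positive zeros. If $k\ge2$, this produces the pattern $+,-$ excluded in step 2. So $k=1$, and $\psi_{rt}(0,T_2)=z_t(0,T_2)=8c_0>0$. ∎

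## Appendix B. Proof of Lemma 3.4.

Let $U$ be a $\delta$-bubble of scale $1$, with $\delta\le\delta_0$. We have $V(U)=\mathcal LU+\Lambda(U)U$, where
$$\Lambda(U)(x)=\frac12\sum_j\big[(c_j|D_jU|^2)(x)+(c_j|D_jU|^2)(x-he_j)\big].$$
Let $F$ be as in the proof of Proposition 3.6, and put $M_j=\int_0^1F'(D_jQ+sD_jw)\,ds$. Subtracting the formulas for $V(U)$ and $V(Q)$ gives

$$\Delta_hw=V(U)-V(Q)+\sum_jD_j^*(M_jD_jw)-\Lambda(Q)w-(\Lambda(U)-\Lambda(Q))U. \tag{B.1}$$

For $h|p|\le1$ we have $|F'(p)|\le Ch^2|p|^2$ and $|F''(p)|\le Ch^2|p|$. Also $h(|DQ|+|Dw|)\le C\delta$. Hence $|M_j|\le C\delta^2$, and with Lemma 3.1 we obtain

$$|\Delta_hw|\le|V|+C\big(h^2\rho^{-5}+\delta^2|D^2w|+|Dw|^2+\rho^{-2}|Dw|+\rho^{-4}|w|\big). \tag{B.2}$$

The differences on the right are evaluated at the given point and its neighbors.

Let $\mathcal A'=\{r/4\le\rho\le4r\}$ and $N=r^{-1}\|w\|_{\mathcal A'}+\|Dw\|_{\mathcal A'}$. Up to a constant, $N$ is bounded by the supremum in the lemma. Choose a cutoff $\zeta$ supported well inside $\mathcal A'$, with $|\nabla^k\zeta|\le Cr^{-k}$ and $\zeta=1$ on a neighborhood of $\mathcal A_r$ of width $cr$. If $r\le4$, the set $\mathcal A'$ is a disc, and we also take $\zeta=1$ on $\{\rho\le2r\}$.

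Put $X=\|\zeta D^2w\|$. Since $h|D^2w|$ is bounded by neighboring values of $|Dw|$, shifting $\zeta$ by one grid step changes $X$ by at most $CN/r$. The identity $\|D^2(\zeta w)\|=\|\Delta_h(\zeta w)\|$ and the product rule give
$$X\le\|\zeta\Delta_hw\|+CN/r .$$
The discrete embedding $W^{1,1}\subset L^2$ gives
$$\big\|\zeta|Dw|^2\big\|\le C\big\|D(\zeta|Dw|^2)\big\|_{L^1}\le C\delta(X+N/r).$$
Inserting (B.2), we find
$$X\le\|V\|_{B_{4r}}+C(N+h^2)/r+C\delta X .$$
For small $\delta_0$ the last term is absorbed, which bounds $D^2w$. The bound on $[w]_r$ follows from the discrete embedding $H^2\subset C^{1/2}$ and from $w(0)=0$. ∎
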